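# Uniting Input-to-State Safety and Stability: Sharp Worst-Case Conditions on the Safety Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines when *input-to-state safety* (ISSf), defined by forward invariance of inflated safe sets, can be combined with global *input-to-state stability* (ISS). We consider control-affine systems with matched disturbances, unconstrained inputs and possibly unbounded safe sets. One nominal controller is assumed to satisfy both a Lyapunov and a barrier inequality, the latter strictly on the boundary. Let $\gamma(\delta)$ be the inflation assigned to disturbances of size $\delta$, and let $E$ be the closure of its range. Every such system admits a continuous feedback with both properties if and only if $E$ is nowhere dense. A universal law, which uses only the current value of the input matrix, always exists if and only if $E$ has Lebesgue measure zero. In particular, no class $\mathcal K$ inflation can be guaranteed. For one planar polynomial system with a safe, exponentially stable open loop, every continuous ISSf feedback with such an inflation causes finite escape without any disturbance. Rounding the inflation down to a geometric grid removes the obstruction, and the resulting control law is explicit.

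## I. Introduction

*Control barrier functions* (CBFs) allow safety to be imposed alongside the stability certified by a *control Lyapunov function* (CLF) [1]. Each certificate has its own remedy for input disturbances. Sontag showed that adding $-L_gV^T$ to a stabilizing controller yields ISS [2]. Building on [3], Kolathaya and Ames showed that adding $L_gh^T$ to a safeguarding controller yields ISSf [4]: the sets $\{h\ge-\gamma(\|d\|_\infty)\}$ become forward invariant for a class $\mathcal K$ function $\gamma$. They also proposed a quadratic program (QP) intended to provide safety and stability together under disturbances. Its CLF constraint is relaxed, and [4] proves no stability theorem for it.

Robust and tunable barrier constraints have since reduced the inflation [5]–[7]. Universal formulas for safe stabilization appear in [8]–[11], with joint guarantees that require the inequalities involved to be feasible together. Robustified inequalities need not be feasible together even when the nominal ones are. It is also known that safety filters can produce unbounded trajectories [12], and that a barrier constraint can destabilize the internal dynamics [13]. Our first example is an instance of the latter mechanism. These works do not determine which ISSf specifications can always coexist with ISS.

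The objective of this letter is to answer that question. We assume unconstrained inputs and a nominal controller that satisfies both inequalities, the barrier inequality strictly on the boundary. We allow $\gamma$ to jump, and write $E$ for the closure of its range.

- Both properties can be achieved for every system exactly when $E$ is **nowhere dense** (Theorem 1).
- They can always be achieved by a universal law exactly when $E$ has **measure zero** (Theorem 2).
- For laws linear in the input matrix, as in [2], [4], the size of $E$ limits the attainable **Hölder exponent** (Theorem 3). The threshold is found exactly for a self-similar version of the buffer $\delta^2/4$ of [4].

Thus no redesign of the QP in [4] can deliver both properties in general, and it suffices to give up continuity of $\gamma$. The necessity statements concern the worst case over systems, and their counterexamples use a half-plane as the safe set.

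The constructions draw on several known ideas. Lyapunov functions containing a barrier term appear in [14], [15]. Patching controls by a partition of unity follows [16]. Small sawtooth perturbations with prescribed slopes come from convex integration. Monotone functions with infinite derivative on a given null set are classical in real analysis.

Sections II and III contain the preliminaries. Section IV treats controllers designed for a given system, and Section V treats universal control laws.

## II. Preliminary on Lyapunov and Barrier Functions

Consider the system
$$\dot x=f(x)+g(x)(u+d(t)),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d\in\mathbb L^m_\infty$, and $f,g$ are locally Lipschitz. The safe set is $\mathcal C=\{x:h(x)\ge0\}$.

**Notation.** The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are standard. An extended class $\mathcal K$ function is continuous and strictly increasing on $\mathbb R$ and vanishes at $0$. A function is *proper* if its sublevel sets are compact. Lebesgue measure is denoted by $\operatorname{meas}$.

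### A. The nominal controller

**Assumption 1.** *There are a locally Lipschitz controller $k$ and $C^1$ functions $V,h$, with $V$ positive definite and proper, such that $\bar f:=f+gk$ satisfies*
$$a:=-L_{\bar f}V\ge\alpha_v(|x|),\qquad \sigma:=L_{\bar f}h\ge-\alpha(h)\tag{2}$$
*on $\mathbb R^n$, where $\alpha_v\in\mathcal K_\infty$ and $\alpha$ is of extended class $\mathcal K$. Moreover, $\sigma>0$ on $\{h=0\}$.*

It follows that $\sigma>0$ on all of $\{h\le0\}$. The origin is an equilibrium of $\bar f$, so $\sigma(0)=0$ and hence $h(0)>0$.

We write every continuous feedback as $u=k(x)+v(x)$, which gives
$$\dot x=\bar f(x)+g(x)(v(x)+d(t)).\tag{3}$$
If solutions are not unique, invariance and stability are required of all Carathéodory solutions.

### B. Input-to-state stability

System (3) is ISS if there are $\beta\in\mathcal{KL}$ and $\iota\in\mathcal K$ such that every maximal solution exists for all $t\ge0$ and satisfies
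$$|x(t)|\le\beta(|x(0)|,t)+\iota(\|d\|_\infty).$$
We will use the usual Lyapunov criterion [17] in integral form.

**Lemma 1.** *Let $W,R$ be continuous, positive definite and proper, and let $\omega$ be continuous and positive on $\mathbb R^n\setminus\{0\}$. Suppose that every solution of (3) satisfies*
$$W(x(t_2))-W(x(t_1))\le-\int_{t_1}^{t_2}\omega(x(t))\,dt\tag{4}$$
*whenever $R(x(t))>\|d\|_\infty$ on $[t_1,t_2]$. Then (3) is ISS, with an estimate that depends only on $W,R,\omega$.*

*Proof.* Choose $\rho\in\mathcal K_\infty$ and a locally Lipschitz, positive definite $\nu$ such that $R\ge\rho(W)$ and $\omega\ge\nu(W)$ for $x\ne0$. Along solutions, the Dini derivative satisfies $D^+W\le-\nu(W)$ whenever $W>\rho^{-1}(\|d\|_\infty)$. By comparison,
$$W(x(t))\le\max\{\beta_0(W(x(0)),t),\ \rho^{-1}(\|d\|_\infty)\},$$
where $\beta_0\in\mathcal{KL}$ is the flow of $\dot w=-\nu(w)$. Bounding $W$ above and below by $\mathcal K_\infty$ functions of $|x|$ completes the proof. ∎

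## III. Preliminary on Input-to-State Safety

Let $I=[0,\bar d]$ with $\bar d>0$, or let $I=[0,\infty)$.

**Definition 1.** *A **buffer** is a nondecreasing function $\gamma:I\to[0,\infty)$ with $\gamma(0)=0$, which is unbounded if $I$ is. A continuous feedback $v$ is **$\gamma$-safeguarding** if, for each $\delta\in I$, the set*
$$\mathcal C_\delta=\{x:h(x)\ge-\gamma(\delta)\}$$
*is forward invariant for (3) whenever $\|d\|_\infty\le\delta$.*

To each buffer we associate the closed sets
$$E=\overline{\gamma(I)},\qquad \Sigma=\{x:-h(x)\in E\}.\tag{5}$$

**Remark 1.** In [4, Definition 3], $\gamma$ is of class $\mathcal K$, so $E$ is an interval. That definition takes $\delta=\|d\|_\infty$. Our negative results test invariance only against constant disturbances of norm $\delta$, so they apply to it as well. Note that a smaller buffer need not be harder to achieve, since invariance of a set does not imply invariance of a larger one.

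The following example shows the conflict between safety and stability. It underlies all of our negative results.

**Example 1.** Let $n=2$, $m=1$, $k=0$, and
$$\bar f(x)=-x,\qquad V=|x|^2,\qquad h=1+x_1.\tag{6}$$
Here $\sigma=1-h$, so Assumption 1 holds for every $g$. Define
$$g_0(x)=(x_2,\ x_2^3)^T.\tag{7}$$
On the quadrant $x_1<0<x_2$, use the coordinates $y=x_1$ and $p=|x_1|/x_2$. The system $\dot x=-x+g_0(x)w$ becomes
$$\dot y=|y|+x_2w,\qquad \dot p=-(1+|y|x_2)\,w.\tag{8}$$
If $x_2w>|y|$, then $2|y|<\dot y<2x_2w$. Therefore
$$x_2w>|y|\quad\Longrightarrow\quad \dot y>2|y|,\qquad \frac{dp}{dy}<-\frac{|y|}{2}.\tag{9}$$

This gives an *escape criterion*. Suppose that a continuous feedback satisfies $x_2v>|y|$ for $y\in[y_0,y_0+\ell]\subset(-\infty,-\tfrac12]$ and $0<p\le p_0$. We may take $p_0\le\ell/4$. Consider an undisturbed solution starting from $(y_0,p_0)$. While it is in this region,
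$$\dot y>1,\qquad 0<p\le p_0-\tfrac14(y-y_0).$$
It therefore cannot leave the region, and it cannot exist for longer than $\ell$. Hence it escapes to infinity in finite time.

Now let $v$ be continuous and satisfy, on $\mathcal C$, the barrier constraint of the QP in [4]:
$$\sigma+L_gh\,v-\epsilon|L_gh|^2\ge-\alpha(h),\qquad\epsilon>0.$$
For $g=g_0$ and $y\in[-1,-\tfrac12]$, this gives $x_2v\ge\epsilon x_2^2-1-\alpha(\tfrac12)$. The right side exceeds $|y|$ when $p$ is small. So the closed loop has a finite escape time inside $\mathcal C$ with $d=0$, although the open loop is $\dot x=-x$.

### A. Boundary conditions

The sublevel sets of a buffer are bounded, and $\Sigma$ is closed and does not contain the origin. We can therefore fix a continuous, positive definite, proper function $R$ such that
$$R(x)\ge\delta\quad\text{whenever }\delta\in I\text{ and }h(x)=-\gamma(\delta).\tag{10}$$
We are free to decrease $R$ near the origin.

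**Lemma 2.** *A continuous feedback $v$ is $\gamma$-safeguarding if*
$$\sigma+L_gh\,v-R|L_gh|>0\quad\text{on }\Sigma.\tag{11}$$

*Proof.* Let $\|d\|_\infty\le\delta$. By (10), (11) and continuity, each point of $\{h=-\gamma(\delta)\}$ has a neighborhood in which $\dot h>0$ almost everywhere along solutions. No solution can cross this level downward. ∎

For the converse direction we need only the planar data (6). Put
$$Y_\gamma=\{-1-c:\ c\in E,\ c>\gamma(0^+)\}.$$
The restriction $c>\gamma(0^+)$ discards at most two points of $E$, namely $0$ and $\gamma(0^+)$.

**Lemma 3.** *For each compact $Y\subset Y_\gamma$ there is $\delta>0$ with the following property. For the data (6) and any $g=(g_1,g_2)^T$, every $\gamma$-safeguarding feedback satisfies*
$$|x_1|+g_1(x)v(x)\ge\delta|g_1(x)|\quad\text{whenever }x_1\in Y.\tag{12}$$

*Proof.* Choose $\delta>0$ with $-1-\gamma(\delta)>\max Y$. Let $\delta'\in I$ with $\delta'\ge\delta$. Invariance of $\mathcal C_{\delta'}$ under $d\equiv\pm\delta'$ gives $|x_1|+g_1v\ge\delta'|g_1|$ on the line $x_1=-1-\gamma(\delta')$. Each point of $Y$ is a limit of such values of $x_1$, so (12) follows by continuity. ∎

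## IV. Controllers for a Given System

We first allow the feedback to depend on the whole system.

**Theorem 1.** *Let $\gamma$ be a buffer.*

*(a) If $E$ is nowhere dense, then every system satisfying Assumption 1 admits a smooth $\gamma$-safeguarding feedback $v$ for which (3) is ISS.*

*(b) Otherwise, for the system (6) with $g=g_0$, every continuous $\gamma$-safeguarding feedback produces an undisturbed solution with finite escape time.*

*Proof.* (a) We will add a small sawtooth to $V$ in the region where the two objectives compete for the input. Decrease $R$ near the origin so that $R|L_gV|<a$ for small $x\neq0$.

*Step 1: a modified Lyapunov function.* Let $\kappa=L_gV\,L_gh^T$, and define
$$O=\{\kappa>0,\ \sigma>0\},\qquad \Gamma=\{x\in\Sigma:\ 4R^2\kappa\ge a\sigma\}.$$
The set $\Gamma$ is closed and lies in the open set $O$. Also $0\notin O$, since $\nabla V(0)=0$. Treating one annulus at a time, choose smooth functions $b_j\ge0$ with compact supports in $O$, locally finite in $\mathbb R^n$, such that
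$$\sum_jb_j\,|L_gh|^2\ge2\kappa\quad\text{on }\Gamma.\tag{13}$$

Given $\eta_j>0$, there is a smooth function $\psi_j$ with
$$|\psi_j|\le\eta_j\ \text{ on }h(\operatorname{supp}b_j),\qquad \psi_j'=1\ \text{ on }(-E)\cap h(\operatorname{supp}b_j).$$
Indeed, since $E$ is nowhere dense, an interval containing $h(\operatorname{supp}b_j)$ can be partitioned with mesh below $\eta_j$ by points outside $-E$. Take the sawtooth of slope one that resets to zero at these points. Then mollify it at a scale smaller than their distance from $-E$.

Define
$$W=V-\sum_jb_j\psi_j(h),\qquad \mu=\sum_jb_j\psi_j'(h),\qquad e=\sum_j\psi_j(h)\nabla b_j.$$
Then $\nabla W=\nabla V-e-\mu\nabla h$. The functions $V,a,\kappa$ have positive minima on each support. We can therefore choose the $\eta_j$ so small that, on $O$,
$$|W-V|\le V/2,\qquad |e^T\bar f|\le a/2,\qquad |e^Tg\,L_gh^T|\le\kappa/2.$$
Thus $W$ is $C^1$, positive definite and proper, and
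$$A:=-L_{\bar f}W\ge\frac a2+\mu\sigma,\qquad L_gW\,L_gh^T=\tilde\kappa-\mu|L_gh|^2.\tag{14}$$
Here $\kappa/2\le\tilde\kappa\le3\kappa/2$ on $O$. Outside $O$ we have $\tilde\kappa=\kappa$ and $\mu=0$.

*Step 2: pointwise feasibility.* We claim that at each $x\ne0$ some $v\in\mathbb R^m$ satisfies
$$-A+L_gW\,v+R|L_gW|<0,\tag{15}$$
and also satisfies (11) if $x\in\Sigma$.

First let $x\notin\Sigma$. If $L_gW\ne0$, then (15) is solvable. If $L_gW=0$, then either $x\notin O$ and $\mu=0$, or $x\in O$ and $\mu|L_gh|^2=\tilde\kappa>0$. In both cases $A>0$, so (15) holds.

Now let $x\in\Sigma$. Then $\mu=\sum_jb_j\ge0$, so $A\ge a/2$. Moreover,
$$R^2L_gW\,L_gh^T<\tfrac34A\sigma.\tag{16}$$
On $\Gamma$, the left side is negative by (13) and (14). On $\Sigma\setminus\Gamma$, it is at most $\tfrac32R^2\max\{\kappa,0\}<\tfrac38a\sigma\le\tfrac34A\sigma$. Take
$$v=R^2\left(\frac{L_gh}{\sigma}-\frac{L_gW}{A}\right)^T.$$
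Use (16) and the inequality $z-z^2/c\le c/4$, valid for $c>0$. The left side of (15) is strictly less than $-A+\tfrac34A+\tfrac14A=0$. The left side of (11) is strictly greater than $\sigma-\tfrac34\sigma-\tfrac14\sigma=0$. This proves the claim.

*Step 3: patching.* The inequalities are strict and $\Sigma$ is closed, so each chosen value of $v$ remains admissible in a neighborhood of its point. On a small punctured ball around the origin, $W=V$ and $v=0$ is admissible. Both inequalities are affine in $v$. A partition of unity therefore gives a smooth feedback, zero near the origin, that satisfies (11) on $\Sigma$ and (15) for all $x\ne0$. Lemmas 1 and 2 now apply, with $-\omega$ equal to the left side of (15).

(b) The closed set $E$ contains an interval, so $Y_\gamma$ contains a compact interval $Y$. By Lemma 3, $x_2v\ge\delta x_2-|y|$ for $y\in Y$ and $x_2>0$. The right side exceeds $|y|$ when $p<\delta/2$. The escape criterion of Example 1 applies. ∎

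**Remark 2.** For $\gamma\in\mathcal K$, the escaping solution can start arbitrarily close to $\mathcal C$. The mechanism also constrains compact safe sets. If $h=1+x_1$ holds only near $Y\times[0,L]$, for large $L$, the same argument drives an initial state that is independent of $L$ up to $x_2=L$.

**Remark 3.** Strictness cannot be dropped from Assumption 1. In $\mathbb R^3$, take $\bar f=-x$, $h=x_1$ and $g=(x_3,x_2^3,0)^T$. Then (2) holds with $V=|x|^2$. Invariance of $\mathcal C$ requires $x_3v\ge0$ on $\{x_1=0\}$, so a continuous $v$ vanishes on the $x_2$-axis. On that axis $\dot x_2=-x_2+x_2^3d$, which is not ISS.

## V. Universal Control Laws

The controller of Theorem 1 is built from global knowledge of $g$. The controllers in [2], [4] need only its current value.

**Definition 2.** *Given $\bar f,V,h$ and $\gamma$, a **universal law** is a continuous map $F:\mathbb R^n\times\mathbb R^{n\times m}\to\mathbb R^m$, applied in (3) as $v(x)=F(x,g(x))$. It is a **damping law** if $F(x,G)=G^Tq(x)$ for some vector field $q$.*

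The map $F$ may depend on $\bar f,V,h,\gamma$ in any way. For the data (6), the definition includes every continuous function of $x$ and of $L_fV$, $L_gV$, $L_fh$, $L_gh$. In particular, it includes every QP whose solution depends continuously on these quantities.

We will blend the damping terms of [2] and [4]:
$$u=k(x)+\epsilon(x)\Big[\big(1-\theta(h(x))\big)L_gh(x)^T-\theta(h(x))\,L_gV(x)^T\Big].\tag{17}$$
Safety has full priority where $\theta=0$. The proof will show that stability survives when $1/\theta$ is locally integrable.

**Theorem 2.** *Let $\gamma$ be a buffer.*

*(a) Suppose that $\operatorname{meas}E=0$ and Assumption 1 holds. There are a continuous $\theta:\mathbb R\to[0,1]$ and a smooth $\epsilon>0$, depending only on $\bar f,V,h,\gamma$, such that (17) is $\gamma$-safeguarding and makes (3) ISS for every locally Lipschitz $g$. The ISS estimate is independent of $g$.*

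*(b) Suppose that $\operatorname{meas}E>0$. Let $F$ be a universal law for (6) that is $\gamma$-safeguarding for every smooth $g$. There is a smooth $\chi:\mathbb R^2\to[0,1]$ such that, for $g=\chi g_0$, the undisturbed closed loop has a solution with finite escape time.*

*Proof.* (a) *Step 1: the weight.* Fix $0<h_0<h(0)$, and fix $a_0>0$ such that $a\ge a_0$ on $\{h\le h_0\}$. We need a continuous $\theta:\mathbb R\to[0,1]$ with two properties:

- **(W1)** The zero set of $\theta$ is $-E$, and $1/\theta$ is locally integrable.
- **(W2)** $\theta(r)=1$ for $r\ge h_0$, and $\theta(r)\ge\min\{1,2\alpha(r)/a_0\}$ for $r\ge0$.

For $i\ge1$, choose an open set $U_i\supset-E$ of measure at most $2^{-i}$, lying within distance $2^{-i}h_0$ of $-E$. Let $\varphi_i:\mathbb R\to[0,1]$ be continuous, equal to one on $-E$ and zero outside $U_i$. The sum $\sum_i\varphi_i$ is integrable. It is locally finite outside $-E$ and tends to infinity at each point of $-E$. Hence
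$$\theta=\max\Big\{\Big(1+\sum_i\varphi_i\Big)^{-1},\ \min\{1,2\alpha/a_0\}\Big\}$$
has the required properties.

*Step 2: safety.* Writing $\theta$ for $\theta(h(x))$, define
$$\omega=\tfrac12\big[\theta a+(1-\theta)\sigma\big].$$
This function is continuous and positive for $x\ne0$. Positivity is immediate where $h\le0$ or $\theta=1$. Elsewhere, (W2) gives $\alpha(h)\le\theta a/2$, so $\omega\ge\theta a/4>0$.

Decrease $R$ near the origin so that $R^2\le\omega$ there. We can then choose a smooth $\epsilon>0$ with $R^2\le4\epsilon\omega$ everywhere. Put $B=(1-\theta)L_gh-\theta L_gV$, so that $v=\epsilon B^T$. Whenever $|d|\le R(x)$,
$$\theta\dot V-(1-\theta)\dot h=-2\omega-\epsilon|B|^2-Bd\le-2\omega+\frac{R^2}{4\epsilon}\le-\omega.\tag{18}$$
On $\Sigma$ we have $\theta=0$, so (18) gives (11). By Lemma 2, the feedback is $\gamma$-safeguarding.

*Step 3: stability.* Define
$$W=V+\phi(h),\qquad \phi(r)=\int_r^\infty\Big(\frac1{\theta(\tau)}-1\Big)d\tau.\tag{19}$$
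By (W1) and (W2), $\phi$ is nonnegative, locally absolutely continuous, and zero on $[h_0,\infty)$. Thus $W$ is continuous, positive definite and proper.

Consider a compact time interval on which $R(x(t))>\|d\|_\infty$, and put $z(t)=h(x(t))$. Near a time at which $x(t)\notin\Sigma$, the function $\phi\circ z$ is Lipschitz. Near a time at which $x(t)\in\Sigma$, (11) bounds $\dot z$ below by a positive constant. There $z$ is increasing and Lipschitz, with a Lipschitz inverse. Consequently $\phi\circ z$ is absolutely continuous near that time, and the nearby times with $z(t)\in-E$ form a null set.

By compactness, $W(x(t))$ is absolutely continuous on the whole interval, and $x(t)\notin\Sigma$ almost everywhere. Dividing (18) by $\theta$ gives
$$\dot W\le-\omega/\theta\le-\omega\quad\text{almost everywhere}.$$
Lemma 1 applies, and none of $W,R,\omega$ depends on $g$.

(b) We will switch the input off except very near the levels in $E$. On those levels the law is forced to push the state outward in $x_2$.

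*Step 1: consequences of safety.* Choose a compact $Y\subset Y_\gamma$ of measure $\ell>0$, and take $\delta$ from Lemma 3. For $\lambda\in[0,1]$, let $P(y,p,\lambda)$ and $Q(y,p,\lambda)$ be the two right sides of (8) with $w=\lambda F(x,\lambda g_0(x))$. Both are continuous. Lemma 3, applied to $g=\lambda g_0$, and (9) give
$$\begin{aligned}
&P\ge1,\quad Q=0 &&\text{if }\lambda=0,\ y\le-1,\\
&P>0 &&\text{if }\lambda\in[0,1],\ y\in Y,\\
&P>2,\quad Q/P<-\tfrac12 &&\text{if }\lambda=1,\ y\in Y,\ p<\delta/2.
\end{aligned}\tag{20}$$
Choose $\min Y=y_0<y_1<\dots<\max Y$ so that $J_j=(y_j,y_{j+1})$ satisfies $\operatorname{meas}(Y\cap J_j)=2^{-j-1}\ell$. Fix $0<p_0<\min\{\delta/4,\ell/8\}$.

*Step 2: halving $p$.* Let $0<p_j\le2^{-j}p_0$. We construct a smooth $\chi_j:\mathbb R\to[0,1]$, compactly supported in $J_j$, and a solution of
$$(\dot y,\dot p)=(P,Q)(y,p,\chi_j(y))$$
from $(y_j,p_j)$ to a point $(y_{j+1},p_{j+1})$ with $p_{j+1}\le p_j/2$. Along this solution $y$ will increase and $p$ will stay in $[p_j/4,2p_j]$.

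By (20) and compactness, there are an open $U\supset Y$ and $M>0$ such that
$$P\ge1/M,\qquad|Q/P|\le M\qquad\text{on }U\times[p_j/4,2p_j]\times[0,1],$$
with $P\ge1$ and $Q/P\le-\frac12$ there when $\lambda=1$. Choose $\eta>0$ with $M\eta\le\min\{p_j/32,2^{-j-1}\}$.

The open set $U\cap J_j$ has measure greater than $4p_j$. It therefore contains the support of a smooth $\tilde\chi:\mathbb R\to[0,1]$ with
$$\operatorname{meas}\{\tilde\chi=1\}\ge2p_j,\qquad\operatorname{meas}\{0<\tilde\chi<1\}\le\eta.$$
Follow a solution with $\lambda=\tilde\chi(y)$, using $y$ as the independent variable. While $p\in[p_j/4,2p_j]$,
$$p(y)\le p_j+\frac{p_j}{32}-\frac12\operatorname{meas}\big(\{\tilde\chi=1\}\cap[y_j,y]\big).$$
So $p$ stays below $2p_j$ and first reaches $3p_j/8$ at some $y^*\in J_j$.

Obtain $\chi_j$ by multiplying $\tilde\chi$ by a smooth cutoff that equals one for $y\le y^*$ and zero for $y\ge y^*+\eta$. Beyond $y^*$, the value of $p$ changes by at most $p_j/32$, so it stays between $p_j/4$ and $p_j/2$. Also $\dot y\ge1$, except on a set of values of $y$ of measure at most $2\eta$, where $\dot y\ge1/M$. The stage therefore lasts at most $y_{j+1}-y_j+2^{-j}$.

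*Step 3: assembling the system.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,\frac14]$ and one on $[\frac12,\infty)$. Put
$$\chi(x)=\sum_j\chi_j(x_1)\,\zeta(p_jx_2).\tag{21}$$
The terms have disjoint supports, and the sum is locally finite because $p_j\to0$. Thus $\chi$ is smooth with values in $[0,1]$. During stage $j$ we have $p_jx_2=p_j|y|/p\ge\frac12$, so $\chi(x)=\chi_j(y)$.

The stages therefore join into one undisturbed solution for $g=\chi g_0$. Their durations have a finite sum, and $x_2\to\infty$. ∎

**Remark 4.** Theorems 1 and 2 separate the two classes of controllers. Let $S\subset[0,1]$ be a Cantor set of positive measure that contains $0$, and let $\gamma(\delta)=\max(S\cap[0,\delta])$ on $[0,1]$. Then $E=S$. Each system satisfying Assumption 1 has a smooth correction with both properties, but no universal law serves all systems with the data (6).

**Remark 5.** If $V,h\in C^2$, part (a) also yields a locally Lipschitz universal law. Design (17) with $2R$ in place of $R$. Near $x=0$ the resulting $F$ is already $C^1$. Elsewhere, approximate $F$ by a smooth function with error at most $R(x)$, and join the two by a cutoff in $x$. The error acts as an additional disturbance, so the bound by $-\omega$ in (18) persists for $|d|\le R(x)$.

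### A. Regularity of damping laws

The law in Remark 5 need not be linear in $g$. If linearity is retained, regularity is limited by $E$. Below we set $0^{-s}=\infty$.

**Theorem 3.** *Let $\gamma$ be a buffer and let $0<s\le1$.*

*(a) Suppose that Assumption 1 holds with $V,h\in C^2$ and $\alpha$ locally Lipschitz. If $\operatorname{dist}(\cdot,E)^{-s}$ is locally integrable, then the damping law of Theorem 2(a) can be chosen with $q$ locally $s$-Hölder.*

*(b) Suppose that some $c\in E$ with $c>\gamma(0^+)$ satisfies*
$$\int_c^{c+\eta}\operatorname{dist}(r,E)^{-s}\,dr=\infty\quad\text{for all }\eta>0.\tag{22}$$
*For the data (6), consider any damping law with locally $s$-Hölder $q$ that is $\gamma$-safeguarding for every smooth $g$. For some smooth $g$, it produces an undisturbed solution with finite escape time.*

*Proof.* (a) For a sufficiently large constant $L$, the weight
$$\theta(r)=\min\{1,\ L\operatorname{dist}(-r,E)^s\}\tag{23}$$
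satisfies (W1) and (W2). For (W2), note that $\operatorname{dist}(-r,E)=r$ when $r\ge0$. Steps 2 and 3 of the proof of Theorem 2(a) apply, and $q=\epsilon[(1-\theta(h))\nabla h-\theta(h)\nabla V]$ is locally $s$-Hölder.

(b) Put $y_*=-1-c$ and $Y=\{-1-r:r\in E\cap[c,c+2]\}$. For constant $g=G$, Lemma 3 gives
$$|x_1|+G_1(G_1q_1+G_2q_2)\ge\delta|G_1|\quad\text{when }x_1\in Y.$$
Since $G\in\mathbb R^2$ is arbitrary, $q_2=0$ and $q_1>0$ there.

We again halve $p$ in stages, starting from $y_0=y_*-1$ and $p_0=1$. Suppose that $(y_j,p_j)$ is given with $y_j<y_*$. There are $y'\in(y_j,y_*)$ and $b,L>0$ such that, for $y\in[y',y_*]$ and $p\in[p_j/4,2p_j]$,
$$q_1\ge2b,\qquad|q_2|\le L\operatorname{dist}(y,Y)^s.$$
On this interval, $\operatorname{dist}(y,Y)=\operatorname{dist}(-1-y,E)$. By (22) and approximation from below, there is a smooth $\varphi\ge0$, compactly supported in $(y',y_*)$, with
$$L\varphi(y)\operatorname{dist}(y,Y)^s\le b,\qquad\int\varphi>2|y_0|/p_j.$$
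Choose a smooth $N$, also compactly supported in $(y',y_*)$, with $bN^2\ge|y_0|$ on $\operatorname{supp}\varphi$. For $g^{(j)}(y)=N(y)(1,\varphi(y))^T$, the undisturbed closed loop is
$$\dot y=|y|+T,\qquad\dot p=-\frac{T\,(p+p^2\varphi)}{|y|},$$
where $T=N^2(q_1+\varphi q_2)\ge bN^2$. Consequently
$$\dot y\ge1,\qquad\frac{d}{dy}\frac1p\ge\frac{\varphi}{2|y_0|}.$$
Thus $p$ is nonincreasing and reaches $p_j/2$ before $y$ reaches $y_*$.

Cut $N$ off smoothly just after that point. The bound $|dp/dy|\le p+p^2\max\varphi$ does not depend on $N$, so a short enough cutoff keeps $p\ge p_j/4$. End the stage at some $y_{j+1}<y_*$ beyond the support of $N$.

As in (21), the field $g(x)=\sum_jg^{(j)}(x_1)\zeta(p_jx_2)$ is smooth and realizes all the stages. Their total duration is at most one, and $p\to0$. ∎

For $s=1$, condition (22) holds at every $c\in E$, because $\operatorname{dist}(r,E)\le r-c$. A locally Lipschitz $q$ is therefore excluded as soon as $\gamma$ is nonconstant on $I\setminus\{0\}$.

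We close with two buffers to which the positive results apply.

**Example 2.** Let $\gamma_0\in\mathcal K_\infty$ and $0<\lambda<1$. For $\delta>0$, obtain $\gamma(\delta)$ by rounding $\gamma_0(\delta)$ down to an integer power of $\lambda$. Then
$$\lambda\gamma_0\le\gamma\le\gamma_0,\qquad E=\{0\}\cup\{\lambda^i:i\in\mathbb Z\}.$$
Under Assumption 1, Theorem 2(a) gives an ISS closed loop in which every solution starting in $\mathcal C$ satisfies $h(x(t))\ge-\gamma_0(\|d\|_\infty)$.

A gap of $E$ of length $l$ contributes a constant times $l^{1-s}$ to the integral of $\operatorname{dist}(\cdot,E)^{-s}$ when $s<1$. Here these contributions form a geometric series near zero. Under the regularity assumptions of Theorem 3(a), the explicit weight (23) can therefore be used with any $s\in(0,1)$.

**Example 3.** For $\alpha(r)=r$, the controller of [4] has the buffer $\delta^2/4$. By Theorem 1(b), this buffer cannot in general be combined with ISS. Now write $\delta=\sum_{i\in S}2^i$ in binary, using the terminating expansion when there is one, and omit the cross terms of the square:
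$$\gamma(\delta)=\frac14\sum_{i\in S}4^i.$$
This buffer is strictly increasing and satisfies $\delta^2/16\le\gamma(\delta)\le\delta^2/4$.

The set $E$ is a locally finite union of translates of a Cantor set with contraction ratio $1/4$. It has measure zero, so (17) achieves this smaller buffer together with ISS for every system satisfying Assumption 1.

In generation $i$, the Cantor set has $2^{i-1}$ gaps of length $4^{-i}/6$. Hence $\operatorname{dist}(\cdot,E)^{-s}$ is locally integrable exactly when $\sum_i2^i4^{-i(1-s)}<\infty$, that is, when $s<1/2$. For $s\ge1/2$, self-similarity gives (22) at $c=1/4$. For the data (6), a damping law with locally $s$-Hölder $q$ can therefore provide both properties for every smooth $g$ if and only if $s<1/2$.

## VI. Conclusions

This letter characterized the buffers for which nominal safe stabilization, in the sense of Assumption 1, always implies simultaneous ISSf and ISS. The closure of the range of the buffer must be nowhere dense for controllers designed for a given system. It must have measure zero for universal laws. The class $\mathcal K$ buffers of [4] meet neither condition, but each can be approximated from below by buffers that meet both. The positive results rely on unconstrained inputs and a single barrier function. Input bounds and multiple barriers are not treated here.
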